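# A Kalman Criterion for Finite-Time Stabilization of Uncertain Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $\dot x=A(t)x+B(t)u$ in $\mathbb R^n$, where the unknown pair $(A(t),B(t))$ varies measurably in a compact convex set. When this set is semialgebraic, for instance a polytope, we prove that finite-time stabilization by state feedback is possible if and only if an explicit recursion on subspaces reaches $\{0\}$ within $n$ steps. The feedback can then be taken continuous and time-invariant, with any prescribed global bound on the settling time. It is optimal for a minimax problem with a convex $C^1$ value function. We deduce necessary and sufficient conditions for switched systems and for the exact rejection of bounded additive perturbations. For general compact convex sets, the recursion characterizes stabilization at every exponential rate, and we show that this is strictly weaker than finite-time stabilization.

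**Keywords:** Finite-time stabilization, uncertain linear system, switched system, sliding mode, Hamilton-Jacobi-Isaacs equation

## 1. Introduction

A known linear system can be stabilized in finite time exactly when it satisfies Kalman's rank condition. Continuous stabilizers are provided by homogeneity [3, 4] and by implicit Lyapunov functions [5]. Weng, Chitour and Mason [1, 2] recently obtained them, for the integrator chain, from optimal control problems with convex value functions. They list fixed-time convergence and robustness to model uncertainty as directions for future work.

Robustness is a principal motivation for finite-time control, and it raises a question that precedes any design: which uncertain systems can be stabilized in finite time at all? The usual answers are sufficient conditions. Sliding mode controllers assume matched perturbations [6, 7], recursive designs assume a triangular structure [8], and Labbadi, Polyakov and Efimov [9] treat switched systems through generalized homogeneity. For exponential stabilization, there are generalized matching conditions [10], characterizations of quadratic stabilizability [11, 12], and converse theorems with polyhedral Lyapunov functions [13]. The work closest to our question is by Picchiotti, Alves Lima and Girard [14], who study fixed-time and arbitrarily fast stabilization of *discrete-time* switched systems by means of subspaces. In that setting the mode is frozen during each step. To our knowledge, no necessary and sufficient algebraic condition was available in continuous time.

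In this paper we give one. Let $\mathcal M$ be the compact convex set of possible pairs $(A,B)$, and define
$$E_0=\mathbb R^n,\qquad E_{k+1}=\operatorname{span}\{p\in E_k:\ \exists (A,B)\in\mathcal M,\ B^\top p=0,\ A^\top p\in E_k\}.\tag{1}$$
Our condition is
$$E_n=\{0\}.\tag{K}$$
For a single pair, this is Kalman's condition. If (K) fails, some initial states cannot be made to decay faster than a fixed exponential rate, even by a controller that measures the past and present parameters. If (K) holds and $\mathcal M$ is semialgebraic, a continuous static feedback brings every state to zero within any prescribed time, without measuring the parameters.

For one input, (K) singles out the triangular perturbations of the integrator chain with nonvanishing uncertain gains. For several inputs, it covers systems in which no continuous feedback makes any centered ellipsoid invariant. These are beyond the reach of all Lyapunov functions with centered ellipsoidal sublevel sets.

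As in [1], convexity is central to the argument, but the system is not assumed homogeneous. We work with convex conjugates, as in [15], and with an inequality whose quadratic version goes back to Barmish [11]. We solve it by a dual form of backstepping (cf. [16]) that needs no triangular structure. The passage from quantitative rapid stabilization to finite-time stabilization is familiar from Coron and Nguyen [17], where the feedback depends on time. Here all the rates are combined into one convex function.

Section 2 states the problem and proves that (K) is necessary. Section 3 proves sufficiency and derives the consequences. Section 4 gives three examples showing the limits of possible simplifications, and Section 5 concludes.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $(e_i)$ for the canonical basis, and $\pi_Y$ for the orthogonal projection on a subspace $Y$.

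For a convex function $f$ on a subspace $E$, the subdifferential $\partial f(p)$ is taken in $E$. The directional derivative is $f'(p;v)=\max_{z\in\partial f(p)}z^\top v$. If $f$ is a seminorm, $z\in\partial f(p)$ means that $z^\top p=f(p)$ and $z^\top q\le f(q)$ for all $q\in E$. We use two standard facts from [18].

* **(C1)** For a continuous convex-concave function on a product of nonempty compact convex sets, $\min\max=\max\min$.
* **(C2)** Let $W:\mathbb R^n\to\mathbb R$ be strictly convex, with $W(p)/\|p\|\to\infty$ at infinity. Then its conjugate $V=W^*$ is finite, convex and $C^1$. For $p=\nabla V(x)$, one has $x\in\partial W(p)$ and $V(x)=x^\top p-W(p)$.

## 2. Problem formulation and basic results

### 2.1 Statement of the problem

Throughout, $\mathcal M\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ is nonempty, compact and convex, and $a\ge1$ bounds $\|A\|+\|B\|$ on $\mathcal M$. A *signal* is a measurable map $(A(\cdot),B(\cdot)):[0,\infty)\to\mathcal M$. We study
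$$\dot x=A(t)x+B(t)u.\tag{2}$$

A *feedback* is a locally bounded map $\kappa:\mathbb R^n\to\mathbb R^m$. Closed-loop solutions are the maximal solutions of (2) with
$$u(t)\in\mathcal K(x(t)),\qquad \mathcal K(x)=\bigcap_{r>0}\overline{\operatorname{co}}\,\{\kappa(y):\|y-x\|<r\}.$$
They exist from every initial condition and can be continued as long as they remain bounded [19]. For continuous $\kappa$, they are the usual solutions. Uniqueness is not assumed.

**Definition 1.**

1. A feedback is *finite-time stabilizing* if, for every $\varepsilon>0$, there is $r>0$ such that, for every signal, every solution with $\|x(0)\|\le r$ satisfies $\|x(t)\|\le\varepsilon$ for all $t$ and vanishes after some finite time.
2. It *stabilizes in fixed time $T$* if, in addition, all solutions from all initial conditions are global and vanish on $[T,\infty)$.
3. System (2) is *rapidly stabilizable* if, for every $\lambda>0$, there are a feedback and a constant $C$ such that all solutions satisfy $\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$.

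The negative result will also cover a larger class of controllers. A *causal controller* for an initial state $x_0$ assigns a locally integrable control to each signal. It is required that signals agreeing a.e. on $[0,t]$ receive controls agreeing a.e. on $[0,t]$.

### 2.2 Preliminary results concerning (K)

**Lemma 2.** Condition (K) fails if and only if there are linearly independent vectors $p_1,\dots,p_r$, with $r\ge1$, and pairs $(A^{(i)},B^{(i)})\in\mathcal M$ such that
$$B^{(i)\top}p_i=0,\qquad A^{(i)\top}p_i\in\operatorname{span}(p_1,\dots,p_r),\qquad i=1,\dots,r.\tag{3}$$
In that case the $p_i$ can be chosen to form a basis of $E_n$.

**Proof.** The sequence (1) decreases strictly until it becomes stationary. Hence $E_{n+1}=E_n$. If $E_n\neq\{0\}$, extract a basis from the spanning set in (1). Conversely, (3) implies by induction that every $E_k$ contains $p_1,\dots,p_r$. $\square$

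In particular, (K) is decidable for polytopes with rational vertices, by Tarski's theorem. This contrasts with uniform stability of continuous-time switched linear systems, recently shown to be undecidable [20].

**Proposition 3.** Suppose that (K) fails. There is $L\ge0$ with the following property. Let $x_0\notin E_n^\perp$. Consider either a causal controller, or a feedback whose solutions from $x_0$ are all global. Then, for some piecewise constant signal, some corresponding solution from $x_0$ and some $c>0$,
$$\|x(t)\|\ge c\,e^{-2Lt}\qquad\text{for all }t\ge0.$$
In particular, (2) is not rapidly stabilizable and has no finite-time stabilizing feedback.

**Proof.** Take a basis of $E_n$ satisfying (3), and set $\eta(x)=\max_j|p_j^\top x|$, so that $\eta(x_0)>0$. By (3), there is $L$ such that
$$\Big|\frac{d}{dt}\,p_i^\top x\Big|\le L\,\eta(x)$$
whenever the signal equals $(A^{(i)},B^{(i)})$, whatever the control.

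Starting from $t_0=0$, apply the following rule. At time $t_l$, choose $i$ with $|p_i^\top x(t_l)|=\eta(x(t_l))$. Use $(A^{(i)},B^{(i)})$ until the first time $t_{l+1}\in(t_l,\infty]$ at which $\eta(x)=2|p_i^\top x|$.

Put $y=|p_i^\top x|$ on $[t_l,t_{l+1})$. On this interval $\dot y\ge-2Ly$, and $y$ doubles at each switching time. Therefore
$$\eta(x(t))\ge y(t)\ge 2^le^{-2Lt}\eta(x_0),\qquad t\in[t_l,t_{l+1}).$$
If the $t_l$ had a finite limit, we could extend the signal arbitrarily beyond it and obtain a solution unbounded on a bounded interval. This is excluded for both kinds of controller. The construction thus covers $[0,\infty)$. $\square$

We next quantify (K). For a subspace $E$ and $M=(A,B)$, set
$$\omega_E(p,M)=\|B^\top p\|+\operatorname{dist}(A^\top p,E).$$
This function is convex in $M$, and it is an $a$-Lipschitz seminorm in $p$. Assuming (K), define for $\delta\in(0,1]$
$$\gamma(\delta)=\min\{\omega_{E_k}(p,M):\ 0\le k<n,\ M\in\mathcal M,\ p\in E_k,\ \|p\|=1,\ \operatorname{dist}(p,E_{k+1})\ge\delta\}.$$

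**Lemma 4.** Assume (K). Then $\gamma(\delta)>0$. If $\mathcal M$ is semialgebraic, there are $c_0,\nu>0$ such that
$$\gamma(\delta)\ge c_0\delta^\nu\qquad\text{for all }\delta\in(0,1].\tag{L}$$

**Proof.** By (1), if $p\in E_k$ and $\omega_{E_k}(p,M)=0$, then $p\in E_{k+1}$. Compactness gives the first claim.

The Łojasiewicz inequality [21, Corollary 2.6.7] states that, if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^\nu\le C|f|$ for some $\nu,C>0$. Apply it, for each $k$, to $f=\omega_{E_k}$ and $g=\operatorname{dist}(p,E_{k+1})$. $\square$

### 2.3 Hamiltonian approach

For a convex positive definite $V\in C^1(\mathbb R^n,\mathbb R)$, define the continuous function
$$F_V(x)=-\max_{(A,B)\in\mathcal M}\Big\{\nabla V(x)^\top Ax-\tfrac12\|B^\top\nabla V(x)\|^2\Big\}.\tag{4}$$
Let $\mathcal M_*(x)$ be the set of maximizers. It is nonempty, compact and convex, and $x\mapsto\mathcal M_*(x)$ has closed graph.

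**Proposition 5.** The vector
$$\kappa_V(x)=-B_*^\top\nabla V(x),\qquad (A_*,B_*)\in\mathcal M_*(x),$$
does not depend on the maximizer. The map $\kappa_V$ is continuous, $\kappa_V(0)=0$, and
$$\nabla V(x)^\top\big(Ax+B\kappa_V(x)\big)\le-F_V(x)-\tfrac12\|\kappa_V(x)\|^2\qquad\text{for all }(A,B)\in\mathcal M.\tag{5}$$

**Proof.** Let $p=\nabla V(x)$. If two maximizers had different values of $B^\top p$, their midpoint would give a larger value in (4). Continuity follows from the closed graph property and the compactness of $\mathcal M$. Also $\nabla V(0)=0$.

The first-order condition at $(A_*,B_*)$, in the direction of $(A,B)$, reads
$$p^\top(A-A_*)x+p^\top(B-B_*)\kappa_V(x)\le0.$$
Since $p^\top(A_*x+B_*\kappa_V(x))=-F_V(x)-\frac12\|\kappa_V(x)\|^2$, this is (5). $\square$

A convex positive definite function is radially unbounded. It therefore remains to find $V$ for which $F_V$ is large compared with $V$.

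## 3. Main results

### 3.1 Rapid stabilization

We construct the conjugate of $V$ from norms of the following kind.

**Definition 6.** Let $E\ne\{0\}$ be a subspace and $1\le\lambda\le R$. A *$(\lambda,R)$-norm* on $E$ is a function $h=g+\|\cdot\|$, where $g$ is a seminorm on $E$, such that $h\le R\|\cdot\|$ and
$$z^\top A^\top p\le-\lambda h(p)+R\,\omega_E(p,M)\tag{6}$$
for all $p\in E\setminus\{0\}$, $z\in\partial h(p)$ and $M=(A,B)\in\mathcal M$.

Such a norm is not constant on any nontrivial segment. Otherwise $\|\cdot\|$ would be affine on that segment, which would then lie on a ray, where $h$ is strictly monotone.

The next lemma is the key step. It extends such a norm from one subspace of (1) to the preceding one.

**Lemma 7.** Assume (K), $E_{k+1}\ne\{0\}$ and $8a\le\lambda\le R$. If $E_{k+1}$ carries a $(\lambda,R)$-norm, then $E_k$ carries a $(\lambda/4,R')$-norm, where
$$R'=3R+\frac{2R^2}{\gamma(\delta)},\qquad\delta=\frac1{3200R^3}.$$

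**Proof.** Write $E=E_k$, $E'=E_{k+1}$ and $Y=E\cap E'^\perp$. Let $h=g+\|\cdot\|$ be the given norm on $E'$.

*Step 1: lifting the subgradients.* Let $p\in E'$ be a unit vector and $z\in\partial h(p)$. We claim that there is $\xi\in Y$, with $\|\xi\|\le R$, such that
$$(z+\xi)^\top A^\top p\le-\lambda h(p)+R\,\omega_E(p,M)\qquad\text{for all }M\in\mathcal M.\tag{7}$$
The function $(z+\xi)^\top A^\top p-R\,\omega_E(p,M)$ is affine in $\xi$ and concave in $M$. For fixed $M$, its minimum over the admissible $\xi$ equals
$$z^\top A^\top p-R\|\pi_YA^\top p\|-R\,\omega_E(p,M)\ \le\ z^\top A^\top p-R\,\omega_{E'}(p,M)\ \le\ -\lambda h(p).$$
The claim follows from (C1).

*Step 2: the new norm.* Let $Z\subset E$ be the set of sums $z+\xi$ over all triples $(p,z,\xi)$ as in Step 1 that satisfy (7). The set of these triples is compact and symmetric. Hence so is $Z$, and its elements have norm at most $2R$. Define on $E$
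$$G(y)=\max_{x\in Z}x^\top y,\qquad\tilde h=G+\|\cdot\|.$$
Then $G$ is a $2R$-Lipschitz seminorm and $\tilde h\le3R\|\cdot\|$. By Step 1, $G=h$ on $E'$.

It suffices to check (6) at a unit vector $y=y'+y''$, with $y'\in E'$ and $y''\in Y$. We have
$$\partial\tilde h(y)=y+\operatorname{co}\{x\in Z:x^\top y=G(y)\}.$$
We may therefore restrict attention to a subgradient $x+y$, where $x=z+\xi$ comes from a triple $(p,z,\xi)$ and $x^\top y=G(y)$.

*Step 3: the case $\|y''\|\ge\delta$.* Here $\omega_E(y,M)\ge\gamma(\delta)$, so
$$(x+y)^\top A^\top y+\tfrac\lambda4\tilde h(y)\le3R\big(a+\tfrac\lambda4\big)\le2R^2\le R'\omega_E(y,M).$$

*Step 4: the case $\|y''\|<\delta$.* We first show that $y$ is close to $p$. We have
$$h(y')=G(y')\le G(y)+2R\delta=z^\top y'+\xi^\top y''+2R\delta\le z^\top y'+3R\delta.$$
Since $z-p\in\partial g(p)$, we also have $(z-p)^\top y'\le g(y')$. Together these give $\|y'\|\le p^\top y'+3R\delta$. As $\|y'\|\ge1-\delta$, we obtain $p^\top y\ge1-4R\delta$, and hence
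$$\|y-p\|\le\sqrt{8R\delta}=\frac1{20R}.$$
In particular, $G(y)\ge G(p)-\frac1{10}\ge\frac9{10}$.

The function
$$q\mapsto x^\top A^\top q+\lambda G(q)-R\,\omega_E(q,M)$$
is nonpositive at $p$ by (7). Its Lipschitz constant is at most $3Ra+2R\lambda\le3R\lambda$, so its value at $y$ is at most $\lambda/4$. Using $y^\top A^\top y\le a\le\lambda/8$, we conclude that
$$(x+y)^\top A^\top y\le-\lambda\big(G(y)-\tfrac38\big)+R\,\omega_E(y,M)\le-\tfrac\lambda4\tilde h(y)+R'\omega_E(y,M).$$
The last inequality holds because $\tilde h(y)=G(y)+1$ and $G(y)\ge\frac56$. $\square$

**Proposition 8.** Assume (K). For every $\lambda\ge2a$, there is a $(\lambda,R)$-norm $h_\lambda$ on $\mathbb R^n$ for some $R$. In particular,
$$h_\lambda'(p;A^\top p)\le-\lambda h_\lambda(p)+R\|B^\top p\|\qquad\text{for all }p\in\mathbb R^n,\ (A,B)\in\mathcal M.\tag{8}$$
If (L) holds, one can take $R=\lambda^N$, with an integer $N\ge1$ independent of $\lambda$.

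**Proof.** Let $\ell$ be the first index with $E_\ell=\{0\}$, and put $\mu=4^{\ell-1}\lambda$. For unit vectors $p\in E_{\ell-1}$ we have $\omega_{E_{\ell-1}}(p,M)\ge\gamma(1)$. Thus the Euclidean norm is a $(\mu,\mu+2\mu/\gamma(1))$-norm on $E_{\ell-1}$. Apply Lemma 7 successively $\ell-1$ times.

Under (L), each application gives $R'\le CR^{2+3\nu}$, with $C$ independent of $\lambda$. The final constant is therefore polynomially bounded in $\lambda\ge2$. It may be increased to $\lambda^N$. $\square$

**Theorem 9.** For any nonempty compact convex $\mathcal M$, system (2) is rapidly stabilizable if and only if (K) holds. The feedbacks can be taken continuous and homogeneous of degree one.

**Proof.** Necessity is Proposition 3. Conversely, let $h$ be a $(\lambda,R)$-norm on $\mathbb R^n$, and set $\epsilon=\lambda/R^2$. The function $W=\frac\epsilon2h^2$ satisfies the assumptions of (C2). Its conjugate $V$ is positive definite and homogeneous of degree two.

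For $x\neq0$ and $p=\nabla V(x)$, we have $x\in\epsilon h(p)\partial h(p)$ and $V(x)=\frac\epsilon2h(p)^2$. By (8),
$$p^\top Ax-\tfrac12\|B^\top p\|^2\le-\epsilon\lambda h(p)^2+\tfrac12\epsilon^2R^2h(p)^2=-\lambda V(x).$$
Thus $F_V\ge\lambda V$. The feedback $\kappa_V$ is homogeneous of degree one and gives the decay rate $\lambda/2$. $\square$

### 3.2 Finite-time stabilization

To reach the origin, the rate must increase as the state decreases. The norms $h_\lambda$ need not be nested or related by dilations. However, the left-hand side of (8) is additive in the norm, which allows us to superpose all the rates.

**Proposition 10.** Assume (K) and (L). There is $\beta\in(0,1)$ such that, for every $c>0$, some convex positive definite $V\in C^1(\mathbb R^n,\mathbb R)$ satisfies
$$F_V\ge c\max\{V^{1-\beta},V^{1+\beta}\}\qquad\text{on }\mathbb R^n.\tag{9}$$

**Proof.** *Step 1: construction.* Define
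$$\phi(s)=\begin{cases}0,&0\le s\le1,\\ s-2+1/s,&s\ge1,\end{cases}\qquad\psi(s)=s\phi'(s)-\phi(s).$$
The function $\phi$ is convex and $C^1$, and it is strictly increasing and strictly convex on $[1,\infty)$. It satisfies $0\le\phi'\le1$ and $\phi'(s)^2\le s\phi'(s)$. The function $\psi$ vanishes on $[0,1]$ and equals $2-2/s$ on $[1,\infty)$.

Fix an integer $J\ge2$ with $2^J\ge2a$. To each $\lambda\in\{2^J,2^{J+1},\dots\}$ attach two indices $i$, both with $\lambda_i=\lambda$:

* an *inner* index, with $c_i=\lambda^{-N-1}$;
* an *outer* index, with $c_i=\lambda^N$.

Using the norms of Proposition 8, set
$$s_i(p)=\frac{h_{\lambda_i}(p)}{c_i\lambda_i^N},\qquad W(p)=\sum_ic_i^2\,\phi(s_i(p)).$$
Since $\|p\|\le h_\lambda(p)\le\lambda^N\|p\|$, we have
$$\lambda_i\|p\|\le s_i\le\lambda_i^{N+1}\|p\|\quad(i\text{ inner}),\qquad s_i\le\lambda_i^{-N}\|p\|\quad(i\text{ outer}).\tag{10}$$

The $i$-th term of $W$ is convex and $c_i$-Lipschitz, and it vanishes at $0$. The inner constants $c_i$ are summable, and only finitely many outer terms are nonzero on any bounded set. Hence $W$ is finite and convex, and its directional derivatives can be computed term by term.

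Since $\phi(s)\ge s-2$, each outer term is at least $\|p\|-2c_i^2$. There are infinitely many of them, so $W(p)/\|p\|\to\infty$.

Suppose that $W$ is affine on a nontrivial segment, which we may take to avoid $0$. Then every term is affine there. By (10), some inner index has $s_i>1$ on the whole segment. The properties of $\phi$ force $h_{\lambda_i}$ to be constant there, which is impossible. Thus $W$ is strictly convex, and (C2) applies to $V=W^*$. Note that $V\ge0$ and $V(0)=0$.

*Step 2: a lower bound for $F_V$.* Fix $x\ne0$, put $p=\nabla V(x)$, and write $s_i=s_i(p)$. Since $x\in\partial W(p)$,
$$x^\top v\le\sum_ic_i\lambda_i^{-N}\phi'(s_i)\,h_{\lambda_i}'(p;v)\qquad\text{for all }v\in\mathbb R^n.\tag{11}$$
If $p$ were zero, the right-hand side would vanish for all $v$. Hence $p\ne0$. Taking $v=\pm p$ gives $x^\top p=\sum_ic_i^2s_i\phi'(s_i)$, so
$$V(x)=\sum_iV_i,\qquad V_i=c_i^2\psi(s_i)\in[0,2c_i^2].$$
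By (10), some $s_i$ exceeds $1$, and therefore $V(x)>0$.

Now take $v=A^\top p$ in (11) and use (8). We obtain
$$p^\top Ax\le-S+P\|B^\top p\|,\qquad S=\sum_i\lambda_ic_i^2s_i\phi'(s_i),\quad P=\sum_ic_i\phi'(s_i).$$
Both sums converge, by (10). As $\sum_i\lambda_i^{-1}=2^{2-J}\le1$, the Cauchy-Schwarz inequality gives
$$P^2\le\sum_i\lambda_ic_i^2\phi'(s_i)^2\le S.$$
Consequently,
$$F_V(x)\ge S-\tfrac12P^2\ge\tfrac12S\ge\tfrac12\Sigma,\qquad\text{where }\Sigma=\sum_i\lambda_iV_i.$$

*Step 3: comparison of $\Sigma$ and $V$.* Write $V=V(x)$ and $\alpha=1/(2(N+1)^2)$. Clearly $\Sigma\ge2^JV$.

Let $\lambda_*$ be the smallest $\lambda_i$ with $s_i>1$. Then $\Sigma\ge\lambda_*V$, and (10) gives $\lambda_*^{N+1}\|p\|>1$. The inner index with $\lambda_i=2\lambda_*^{N+1}$ therefore has $s_i>2$. For this index,
$$V\ge V_i\ge c_i^2=(2\lambda_*^{N+1})^{-2N-2}\ge(2\lambda_*)^{-1/\alpha}.$$
It follows that $\Sigma\ge\frac12V^{1-\alpha}$.

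Suppose next that $V\ge4$, and set $\mu=(V/12)^{1/(2N)}$, so that $\mu\ge V^\alpha/4$. The inner indices contribute at most $1$ to $V$. The outer indices with $\lambda_i\le\mu$ contribute at most $3\mu^{2N}=V/4$. Thus at least half of $V$ comes from indices with $\lambda_i>\mu$, and $\Sigma\ge\frac18V^{1+\alpha}$. For $V\le4$, the same bound follows from $\Sigma\ge4V$.

We have proved that
$$F_V\ge\tfrac1{16}\max\{2^JV,\ V^{1-\alpha},\ V^{1+\alpha}\}.$$
Taking the geometric mean of the first term with each of the other two gives (9), with $\beta=\alpha/2$ and $c=2^{J/2}/16$. Finally, $J$ can be arbitrarily large. $\square$

We can now prove the main theorem.

**Theorem 11.** Let $\mathcal M$ be nonempty, compact, convex and semialgebraic. The following statements are equivalent.

1. Condition (K) holds.
2. System (2) is rapidly stabilizable.
3. System (2) admits a finite-time stabilizing feedback, possibly discontinuous.
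4. For every $T>0$, a continuous feedback stabilizes (2) in fixed time $T$.

**Proof.** Items 1 and 2 are equivalent by Theorem 9. Item 4 implies Item 3, which implies Item 1 by Proposition 3.

Assume Item 1. Lemma 4 gives (L), so we may take $V$ as in Proposition 10. By (5), every solution under $\kappa_V$ satisfies
$$\dot V\le-c\max\{V^{1-\beta},V^{1+\beta}\}.$$
The solutions are thus global, the origin is stable, and the settling time is at most
$$\frac1c\int_0^\infty\frac{dv}{\max\{v^{1-\beta},v^{1+\beta}\}}=\frac2{c\beta}.$$
Choose $c=2/(\beta T)$. $\square$

Semialgebraicity was used only to obtain (L).

### 3.3 Hamilton-Jacobi-Isaacs equation

Equation (4) is the Hamilton-Jacobi-Isaacs equation for the instantaneous cost $\frac12\|u\|^2+F_V(x)$. For the unperturbed integrator chain, it is the Hamilton-Jacobi-Bellman equation of [1] with $q=2$. The usual inverse optimality argument (cf. [16]) identifies $V$ as a value function.

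**Proposition 12.** Let $V$ be as in Proposition 10. For every $x_0\in\mathbb R^n$,
$$V(x_0)=\min_\kappa\ \sup\int_0^\infty\Big(\tfrac12\|\kappa(x(t))\|^2+F_V(x(t))\Big)dt.$$
The minimum is over continuous feedbacks whose solutions are all global and tend to zero. The supremum is over signals and solutions from $x_0$. The minimum is attained at $\kappa_V$.

**Proof.** Integrating (5) shows that the cost of $\kappa_V$ is at most $V(x_0)$.

For any admissible $\kappa$, consider the inclusion
$$\dot x\in\{Ax+B\kappa(x):(A,B)\in\mathcal M_*(x)\}.$$
Its right-hand side is upper semicontinuous, with nonempty compact convex values, so it has a maximal solution from $x_0$. By Filippov's selection lemma, this is a closed-loop solution for some signal. It is therefore global and tends to zero. Along it, (4) gives $\dot V\ge-F_V(x)-\frac12\|\kappa(x)\|^2$, so its cost is at least $V(x_0)$. $\square$

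Here the state cost is produced by the construction. It is continuous and positive definite, but we do not claim that it is convex.

### 3.4 Additive perturbations and sliding modes

Let $\mathcal N$ be a nonempty compact convex semialgebraic set of triples $(A,B,d)$, with $d\in\mathbb R^n$. Its projection $\mathcal M$ on the first two factors has the same properties. We apply Definition 1 to
$$\dot x=A(t)x+B(t)u+d(t),\qquad(A(t),B(t),d(t))\in\mathcal N.\tag{12}$$

**Theorem 13.** System (12) admits a finite-time stabilizing feedback if and only if $\mathcal M$ satisfies (K) and, for some $\rho\ge0$,
$$d\in\{Bv:\|v\|\le\rho\}\qquad\text{for every }(A,B,d)\in\mathcal N.\tag{13}$$
In that case, for every $T>0$, the system is stabilized in fixed time $T$ by a feedback $\kappa$ that is continuous away from $0$ and satisfies $\limsup_{x\to0}\|\kappa(x)\|\le\rho$. No finite-time stabilizing feedback is bounded near $0$ by a constant for which (13) fails.

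**Proof.** Under a finite-time stabilizing feedback, solutions from $0$ stay at $0$. Constant signals then give $0\in B\mathcal K(0)+d$ for every triple. This proves (13) and the last assertion.

Suppose that (K) fails. Complete the pairs in (3) to triples $(A^{(i)},B^{(i)},d^{(i)})\in\mathcal N$. By (13), $p_i^\top d^{(i)}=0$. The proof of Proposition 3 therefore applies unchanged and contradicts finite-time stabilization.

Conversely, assume (K) and (13), and take $V$ from Proposition 10. For each $x\neq0$, (13) and (C1) provide $v_x$ such that $\|v_x\|\le\rho$ and $\nabla V(x)^\top(Bv_x+d)\le0$ on $\mathcal N$. Since $F_V(x)>0$, all $y$ near $x$ satisfy
$$\nabla V(y)^\top(Bv_x+d)\le\tfrac12F_V(y)\qquad\text{on }\mathcal N.$$
A partition of unity on $\mathbb R^n\setminus\{0\}$ gives a continuous map $v$, with $\|v\|\le\rho$, such that this inequality holds with $v(y)$ in place of $v_x$.

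Set $v(0)=0$ and $\kappa=\kappa_V+v$. By (5), and since $\nabla V(0)=0$, all solutions satisfy $\dot V\le-\frac12F_V$ almost everywhere. Conclude as in Theorem 11. $\square$

### 3.5 Existing models and the criterion

We first show that, for one input, the triangular structure assumed in the classical designs is necessary. The algebra is dual to Williamson's normal form for bilinear systems that are observable for every input [22].

**Corollary 14.** Let $m=1$ and let $\mathcal M$ be nonempty, compact and convex. System (2) admits a finite-time stabilizing feedback if and only if, in one fixed system of linear coordinates, every $(A,B)\in\mathcal M$ has the form
$$\dot x_i=\sum_{j\le i+1}a_{ij}x_j\quad(i<n),\qquad\dot x_n=\sum_{j\le n}a_{nj}x_j+bu,$$
with $b\ne0$ and all $a_{i,i+1}\ne0$. In that case, Item 4 of Theorem 11 holds.

**Proof.** A finite-time stabilizing feedback gives (K). For $(A,B)\in\mathcal M$, consider on $E_k$ the linear map
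$$\Lambda_kp=(B^\top p,\ \pi_{E_k^\perp}A^\top p).$$
The map $\Lambda_0$ has rank at most one. Suppose that $\Lambda_k$ has rank at most one and $E_k\neq\{0\}$. Since $\ker\Lambda_k\subset E_{k+1}\subsetneq E_k$, the subspace $E_{k+1}$ equals $\ker\Lambda_k$ and has codimension one in $E_k$. Hence $B^\top E_{k+1}=\{0\}$ and $A^\top E_{k+1}\subset E_k$, so $\Lambda_{k+1}$ also has rank at most one.

Choose a basis with $E_k=\operatorname{span}(p_1,\dots,p_{n-k})$ for all $k$. In the coordinates $p_i^\top x$, the identities $\ker\Lambda_k=E_{k+1}$ give the stated form.

Conversely, in this form $E_k=\operatorname{span}(e_1,\dots,e_{n-k})$. By compactness, $|b|$ and the $|a_{i,i+1}|$ are bounded away from zero. Thus (K) holds, and (L) holds with $\nu=1$. The proof of Theorem 11 applies. $\square$

We next consider a switched system $\dot x=A_\sigma x+B_\sigma u$, with an arbitrary measurable signal $\sigma(t)\in\{1,\dots,s\}$.

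**Corollary 15.**

1. A continuous mode-independent feedback $u=\kappa(x)$ stabilizing this system in finite time exists if and only if $\operatorname{co}\{(A_i,B_i):1\le i\le s\}$ satisfies (K).
2. A mode-dependent feedback $u=\kappa_\sigma(x)$, with each $\kappa_i$ continuous, stabilizing it in finite time exists if and only if the polytope
$$\Big\{\Big(\sum_i\theta_iA_i,\ [\theta_1B_1\ \cdots\ \theta_sB_s]\Big):\ \theta_i\ge0,\ \sum_i\theta_i=1\Big\}$$
satisfies (K).

In both cases, stabilization in any fixed time is then possible.

**Proof.** Item 2 is Item 1 applied to the modes $(A_i,[0\cdots B_i\cdots0])$, with input $(u_1,\dots,u_s)$. Sufficiency in Item 1 follows from Theorem 11.

For necessity, suppose that (K) fails and that $\kappa$ is continuous and finite-time stabilizing. We repeat the proof of Proposition 3 from a small $x_0\notin E_n^\perp$, using only the original modes. Write $y=\pm p_i^\top x>0$ for the tracked quantity. The pair $(A^{(i)},B^{(i)})$ is a convex combination of modes. Hence, at each state with $\eta(x)\le2y$, some mode gives $\dot y\ge-2Ly$. Keep that mode until $\dot y=-(2L+1)y$ or $\eta(x)=2y$, and then choose again.

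The state is bounded, and $y$ is bounded away from zero on bounded time intervals. By uniform continuity, the additional switching times do not accumulate. We obtain a solution with $y(t)\ge e^{-(2L+1)t}\eta(x_0)$ for all $t$, a contradiction. $\square$

## 4. Examples

### 4.1 Controllability along every signal is not sufficient

For $\theta(t)\in[0,1]$, consider
$$\dot x_1=\theta x_2+(1-\theta)u_2,\qquad\dot x_2=(1-\theta)x_1+\theta u_1.$$
Here $B^\top p=(\theta p_2,(1-\theta)p_1)$. This vanishes for $(p,\theta)=(e_1,1)$ and for $(p,\theta)=(e_2,0)$. Thus $E_1=\mathbb R^2$, and (K) fails.

Nevertheless, every signal gives a system that is controllable on every nontrivial interval. Otherwise, a nonzero solution of $\dot p=-A^\top p$ would satisfy $B^\top p=0$ a.e. on such an interval. Then $p_1p_2\equiv0$, so $p$ stays on one coordinate axis. By symmetry, assume $p_2\equiv0$. This forces $\theta=1$ a.e. and $\dot p_2=-p_1\neq0$, a contradiction.

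### 4.2 Ellipsoids are not sufficient

Let $v_1,v_2,v_3$ be unit vectors in $e_3^\perp\subset\mathbb R^3$ with sum zero. Take $A_i=v_i(v_i+e_3)^\top$, let $B_i$ have range $v_i^\perp$, and allow mode-dependent feedback.

In the polytope of Corollary 15(2), the relation $B^\top p=0$ with $p\neq0$ holds exactly when the pair is the $i$-th vertex and $p\in\mathbb Rv_i$, for some $i$. Hence $E_1=e_3^\perp$. Since $A_i^\top v_i=v_i+e_3\notin E_1$, we get $E_2=\{0\}$. The system is therefore stabilizable in any fixed time.

Now let $Q$ be any symmetric positive definite matrix. In mode $i$, the derivative of $x^\top Q^{-1}x$ at $x=rQv_i$ equals $2r^2(v_i+e_3)^\top Qv_i$, whatever the control. But
$$\sum_i(v_i+e_3)^\top Qv_i=\sum_iv_i^\top Qv_i>0.$$
So this derivative is positive for some $i$ and all $r\ne0$. No continuous feedback makes an ellipsoid centered at the origin invariant.

### 4.3 Semialgebraicity cannot be omitted

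Consider
$$\dot x_1=x_2+w_1u_1+w_2u_2,\qquad\dot x_2=u_1,\qquad|w_1|\le\tfrac12,\quad\chi(w_1)\le w_2\le1.\tag{14}$$
Here $\chi:[-\frac12,\frac12]\to[0,1]$ is continuous and convex, and it vanishes exactly at $0$. For $p\ne0$, the relation $B^\top p=0$ holds exactly when $w=0$ and $p_2=0$. Thus $E_1=\mathbb Re_1$ and $E_2=\{0\}$, so (14) is rapidly stabilizable. For $\chi(s)=s^2$, it is stabilizable in any fixed time.

**Proposition 16.** For $\chi(s)=e^{-1/|s|}$, with $\chi(0)=0$, system (14) has no finite-time stabilizing feedback.

**Proof.** Suppose that it has one. Set $\epsilon_j=e^{-2^j}$ and $x_0=(\epsilon_{j_0-1},0)$. For $j_0\ge2$ large, all solutions from $x_0$ stay in the unit ball, where the controls are bounded by some $U$.

We construct a solution in stages $j=j_0,j_0+1,\dots$. In stage $j$, use the vectors $p_\pm=(1,\mp2^{-j})$ and the admissible parameters $w_\pm=(\pm2^{-j},\epsilon_j)$. Under $w_\pm$,
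$$\frac d{dt}\,p_\pm^\top x=x_2+\epsilon_ju_2.$$
Apply the switching rule from the proof of Proposition 3, with
$$\eta_j(x)=\max_\pm|p_\pm^\top x|=|x_1|+2^{-j}|x_2|.$$
End the stage when the tracked quantity $y$ reaches $\epsilon_j$. Since $\eta_j\ge\eta_{j-1}/2$, stage $j$ starts with $y\ge\epsilon_{j-1}/2>\epsilon_j$.

During the stage, $|x_2|\le2^j\eta_j(x)\le2^{j+1}y$ and $\epsilon_j\le y$. Hence $\dot y\ge-(2^{j+1}+U)y$ between switches. As before, $y$ doubles at each switch, so the switches do not accumulate. The stage either lasts forever or has duration at least
$$\frac{2^{j-1}-\ln2}{2^{j+1}+U},$$
which tends to $1/4$. The stages therefore cover $[0,\infty)$, and the solution never vanishes. $\square$

## 5. Conclusion

For linear systems with arbitrarily varying uncertainty in a compact convex semialgebraic set, the recursion (1) characterizes rapid, finite-time and fixed-time stabilizability. When it reaches $\{0\}$, a continuous fixed-time stabilizer is obtained from a convex value function, so the optimal control viewpoint of [1] extends to every such system for which finite-time stabilization is possible.

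The exponents in our construction are not optimized, and practical gains will require sharper estimates. We have not obtained an exact finite-time criterion for arbitrary compact convex sets with several inputs. Proposition 16 shows that such a criterion must involve more than the subspaces $E_k$.
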